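# The Price of Convexity in Prediction via Covariance Fitting: Exact Rates, Repeated Fits and Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear smoother can be learned by fitting its covariance model to data. Unlike maximum likelihood and cross-validation, the SPICE criterion makes this a convex problem, and it comes with a root-$n$ guarantee. We ask whether some other convex criterion could do better when the mean of the outcome involves only two of the $d$ features.

We show that the best worst-case excess error attainable by any convex criterion is of order $\min\{1,\ d/n,\ \sqrt{\ln(e+d/\sqrt n)/n}\}$. This is the minimax rate for *all* targets with bounded $\ell_1$-norm. Convex fitting therefore gains nothing from sparsity in the worst case, whereas a nonconvex criterion attains $\ln d/n$. The lower bound persists under nearly $d/n$ adaptively chosen convex fits, which covers cross-validated tuning and iteratively reweighted likelihood maximization. For criteria that, like SPICE, see only the outcomes and their model covariance matrix, two features already force the root-$n$ rate. In the same example, every smooth nondegenerate criterion has, with constant probability, a local minimum with this error.

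## 1 Introduction

Suppose that $n$ independent and identically distributed samples
$$\mathcal D_n=\{(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)\}$$
have arrived from a stream, and that the next outcome is to be predicted from its covariate. Kriging and Gaussian process regression do this by weighting past outcomes according to a covariance model, whose parameters must be learned.

Osama et al. (2023) learn them with the SPICE covariance-fitting criterion. One of their arguments for it is convexity: the likelihood and cross-validation criteria may have many local minima. They derive a root-$n$ bound on the excess out-of-sample error.

SPICE is one convex criterion among many. One could change its weighting, use another matrix divergence, add constraints, or let the form of the criterion depend on the data. This raises the question studied here: *is the root-$n$ rate a property of SPICE, or is it the price of convexity itself?* For targets composed of two features, we prove that

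- the best rate attainable by a convex criterion is exactly the rate available without any sparsity (Theorems 1 and 2),
- a nonconvex criterion attains the rate $\ln d/n$ (Theorem 2),
- long adaptive sequences of convex fits do not close this gap (Theorem 3),
- for criteria of the same type as SPICE, the obstruction appears at $d=2$, and smooth nonconvex criteria meet it as a local minimum (Theorem 4).

A worked example compares SPICE, maximum likelihood and cross-validation.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, $[m]=\{1,\dots,m\}$ and $t_+=\max(t,0)$. The letter $K$ denotes universal constants, which may differ between occurrences.

## 2 Problem formulation

Features $\phi_1,\dots,\phi_d$ on a covariate space $\mathcal X$ and parameters $\boldsymbol\lambda=(\lambda_0,\dots,\lambda_d)\ge\mathbf 0$ define a *covariance model*
$$M_{\boldsymbol\lambda}=(\lambda_0,\kappa_{\boldsymbol\lambda}),\qquad \kappa_{\boldsymbol\lambda}(\mathbf x,\mathbf x')=\sum_{k=1}^d\lambda_k\phi_k(\mathbf x)\phi_k(\mathbf x'),$$
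consisting of a noise variance and a kernel. Let $\boldsymbol\Phi$ be the $n\times d$ feature matrix and $\boldsymbol\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. The associated linear smoother is
$$\widehat y(\mathbf x;\boldsymbol\lambda)=\boldsymbol\phi^\top(\mathbf x)\boldsymbol\Lambda\boldsymbol\Phi^\top\mathbf C_{\boldsymbol\lambda}^{-1}\mathbf y,\qquad \mathbf C_{\boldsymbol\lambda}=\boldsymbol\Phi\boldsymbol\Lambda\boldsymbol\Phi^\top+\lambda_0\mathbf I,\tag{1}$$
with a pseudoinverse if needed. It depends on the features only through $M_{\boldsymbol\lambda}$.

A *criterion* assigns a value $V(M;\mathcal D_n)\in\mathbb R\cup\{+\infty\}$ to every pair $M$ of a nonnegative number and a bounded positive semidefinite kernel. It may depend in any way on $\mathcal X$, $n$, $d$ and the data, but it sees the features only through $M$. The learned parameters are
$$\boldsymbol\lambda_n\in\arg\min_{\boldsymbol\lambda\ge\mathbf 0}V(M_{\boldsymbol\lambda};\mathcal D_n).$$
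We call the criterion *convex* if this minimum is attained for every finite set of features, including the empty set, and if all sets $\{M:V(M;\mathcal D_n)<v\}$ are convex. No smoothness or invariance is assumed, and quasi-convex functions are included.

Up to an additive constant, the SPICE criterion is
$$V=\|\mathbf y\|^2\,\mathbf y^\top\mathbf C^{-1}\mathbf y+\mathrm{tr}\,\mathbf C,\tag{2}$$
extended to singular $\mathbf C$ by lower semicontinuity. Other examples are weighted least-squares covariance matching (Ottersten et al., 1998), trace-constrained kernel learning (Lanckriet et al., 2004), and the Lasso on standardized features with any tuning parameter. The last of these corresponds to $V=\mathbf y^\top\mathbf C^{-1}\mathbf y+\tau^2\,\mathrm{tr}\,\mathbf C$ with $\lambda_0=1$.

A *problem* consists of a covariate space, $d$ features and a distribution of $(\mathbf x,y)$. Let $\mathcal P_d$ be the class of problems in which $|y|\le1$, $|\phi_k|\le1$ and
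$$f^\star(\mathbf x)\triangleq\mathbb E[y\mid\mathbf x]=\boldsymbol\phi^\top(\mathbf x)\boldsymbol\theta^\star,\qquad\|\boldsymbol\theta^\star\|_1\le1,\qquad\|\boldsymbol\theta^\star\|_0\le2.\tag{3}$$
The out-of-sample mean-squared error of a predictor exceeds the minimal one by
$$\Delta(\widehat y)=\mathbb E\big[(\widehat y(\mathbf x_{n+1})-f^\star(\mathbf x_{n+1}))^2\mid\mathcal D_n\big].$$
Our aim is to find the smallest $\Delta$ that a convex criterion can guarantee over $\mathcal P_d$ at a fixed, high confidence level. The answer will be of the order
$$\boxed{\rho_{n,d}=\min\left\{1,\ \frac dn,\ \sqrt{\frac{\ln(e+d/\sqrt n)}{n}}\right\}.}$$

When there are several minimizers, our upper bounds hold for all of them and our lower bounds hold for at least one. Some such convention is necessary, since every model minimizes a constant criterion. The lower bounds use only the ordering of models induced by $V$. They therefore also cover a convex function whose ties are broken by a second convex function.

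## 3 Other approaches to lower bounds in sparse prediction

Earlier work falls into two groups. The first concerns penalized least squares. Foygel & Srebro (2011) and Dalalyan et al. (2017) give designs on which the Lasso has an error of order $n^{-1/2}$, up to logarithms, although the target is two-sparse. The closest result is that of Zhang et al. (2017). For $d\ge n$, they construct a design on which every coordinate-separable penalty has a local minimizer with such an error. Kelner et al. (2021) treat the preconditioned Lasso, and Celentano & Montanari (2022) treat convex penalties under Gaussian designs with $d$ proportional to $n$.

Our class of methods and that of Zhang et al. overlap, but neither contains the other. Their penalties may be tailored to individual columns. Our criteria need not be separable or involve a least-squares term, and they may be applied repeatedly. We also obtain the exact order for every $n$ and every $d\ge3$. Two ideas are borrowed from this literature: writing the target as a difference of nearly collinear features, as Zhang et al. do, and giving it a competing dense representation, as Foygel & Srebro do.

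The second group gives evidence against polynomial-time algorithms under complexity assumptions (Zhang et al., 2014; Kelner et al., 2024; Buhai et al., 2024). Our bounds are unconditional. They concern convexity rather than running time, since two features can be found by exhaustive search.

The quantity $\rho_{n,d}$ is the optimal rate of convex aggregation (Tsybakov, 2003; Lecué, 2013). Lemma 3 and the appendix adapt standard arguments from that subject. The main contribution is to show that this rate, which belongs to dense targets, binds every convex covariance fit on two-sparse targets.

## 4 Limits of convex covariance fitting

### 4.1 Features that go unnoticed

Whatever the convex criterion, a single quadratic form certifies that new features will be ignored.

**Lemma 1** *Fix the data and a convex criterion. Let $\widehat M$ minimize it over the cone $\mathcal M$ of models generated by a finite set of features. For a bounded map $\mathbf b:\mathcal X\to\mathbb R^m$, write $M[\mathbf A]=(0,\mathbf b^\top(\mathbf x)\mathbf A\mathbf b(\mathbf x'))$ and*
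$$\mathcal A=\{\mathbf A\succeq\mathbf 0: M[\mathbf A]\in\mathcal M\}.$$
*Then there is a symmetric matrix $\mathbf W\ne\mathbf 0$ such that*

1. *$\mathrm{tr}\{\mathbf W\mathbf A\}\le0$ for all $\mathbf A\in\mathcal A$,*
2. *$\widehat M$ remains a minimizer after adding any finite number of features $\mathbf a^\top\mathbf b(\mathbf x)$ with $\mathbf a^\top\mathbf W\mathbf a<0$.*

**Proof.** Consider the set of improving additions,
$$\mathcal B=\{\mathbf A\succeq\mathbf 0:\ V(M+M[\mathbf A])<V(\widehat M)\text{ for some }M\in\mathcal M\}.$$
It is convex, being a projection of a convex set. It is disjoint from the convex cone $\mathcal A$ because $\widehat M$ is optimal in $\mathcal M$. If $\mathcal B$ is empty, take $\mathbf W=-\mathbf I$. Otherwise, the separation theorem in the space of symmetric matrices gives $\mathbf W\neq\mathbf 0$ with
$$\sup_{\mathbf A\in\mathcal A}\mathrm{tr}\{\mathbf W\mathbf A\}\le\inf_{\mathbf A\in\mathcal B}\mathrm{tr}\{\mathbf W\mathbf A\}.$$
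The left side is a finite supremum over a cone, so it equals zero. This proves the first claim.

A model built from the enlarged feature set has the form $M+M[\mathbf A]$, where $M\in\mathcal M$ and $\mathbf A=\sum_j\lambda_j\mathbf a_j\mathbf a_j^\top$. Either $\mathbf A=\mathbf 0$ or $\mathrm{tr}\{\mathbf W\mathbf A\}<0$. In both cases $\mathbf A\notin\mathcal B$. ∎

We have no control over $\mathbf W$ beyond the first property. It turns out that a nonpositive trace is enough.

**Lemma 2** *There are universal constants $0<\delta\le1/7$ and $p>0$ with the following property. Let $\mathbf W$ be symmetric with $\|\mathbf W\|_F=1$ and $\mathrm{tr}\,\mathbf W\le0$. Let $\mathbf u$ have independent entries, uniform on $\{-\frac12,0,\frac12\}$. Let $\mathbf g$ be independent of $\mathbf u$ and satisfy*
$$\mathbb E[\mathbf g\mathbf g^\top]\preceq\delta^2\mathbf I,\qquad\mathbb E(\mathbf g^\top\mathbf W\mathbf g)_+\le\delta^2.\tag{4}$$
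*Then, with probability at least $p$, $(\mathbf u\pm\mathbf g)^\top\mathbf W(\mathbf u\pm\mathbf g)<0$ for both signs. In particular, this applies to any fixed $\mathbf g$ with $\|\mathbf g\|\le\delta$.*

**Proof.** The variable $Q=\mathbf u^\top\mathbf W\mathbf u-\frac16\mathrm{tr}\,\mathbf W$ has mean zero, and
$$\mathbb EQ^2=\tfrac1{72}\sum_iW_{ii}^2+\tfrac1{18}\sum_{i\ne j}W_{ij}^2\in\big[\tfrac1{72},\tfrac1{18}\big].$$
A centered quadratic form in independent, centered variables bounded by one has fourth moment at most $K\|\mathbf W\|_F^4$ (Whittle, 1960). Hölder's inequality, $\mathbb EQ^2\le(\mathbb E|Q|)^{2/3}(\mathbb EQ^4)^{1/3}$, then gives $\mathbb E|Q|\ge4\eta$ for a universal $\eta\in(0,\frac14]$. Consequently,
$$2\eta\le\mathbb E(-Q)_+\le\eta+\sqrt{\mathbb EQ^2\,\Pr\{Q<-\eta\}},$$
so that $\Pr\{Q<-\eta\}\ge\eta^2$. Next,
$$(\mathbf u\pm\mathbf g)^\top\mathbf W(\mathbf u\pm\mathbf g)\le Q+S,\qquad S=2|\mathbf u^\top\mathbf W\mathbf g|+(\mathbf g^\top\mathbf W\mathbf g)_+.$$
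By (4), $\mathbb E(\mathbf u^\top\mathbf W\mathbf g)^2\le\delta^2$, and hence $\mathbb ES\le3\delta$. With $\delta=\eta^3/6$, Markov's inequality gives $\Pr\{S>\eta\}\le\eta^2/2$. The claim follows with $p=\eta^2/2$. ∎

### 4.2 A lower bound for every convex criterion

We need a target that cannot be learned from the data alone. Let $q\ge1$ be a power of two, and let $h_1,\dots,h_q:[q]\to\{\pm1\}$ be the rows of a Hadamard matrix. Let $\mathbf x=(j,z)$ be uniform on $[m]\times[q]$, and call $j$ the *cell* of $\mathbf x$. Draw $\omega_j=(s_j,l_j)$ independently and uniformly from $\{\pm1\}\times[q]$. For $0<\alpha\le\frac12$, let $y\in\{\pm1\}$ have conditional mean
$$f^\star(j,z)=\alpha\,s_j\,h_{l_j}(z).\tag{5}$$

**Lemma 3** *If $n\alpha^2\le\frac15m\ln(2q)$, then every predictor determined by $\mathcal D_n$ satisfies*
$$\Pr\{\Delta<\alpha^2/20\}\le2^{-m/10},$$
*where the probability is over $\boldsymbol\omega$ and $\mathcal D_n$.*

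**Proof.** In each cell, let $\widehat\omega_j$ index the candidate $\pm\alpha h_l$ nearest to the predictor. Distinct candidates have mean-squared distance at least $2\alpha^2$. Each cell with $\widehat\omega_j\ne\omega_j$ therefore contributes at least $\alpha^2/(2m)$ to $\Delta$. On the event $G=\{\Delta<\alpha^2/20\}$, there are fewer than $m/10$ such cells.

Let $\Pr_0$ be the law under which the outcomes are instead independent fair signs, with $G$ kept as the same set of pairs $(\boldsymbol\omega,\mathcal D_n)$. Under this law, $\widehat{\boldsymbol\omega}$ is independent of $\boldsymbol\omega$. The binary entropy of $1/10$ is below half a bit, so
$$\Pr\nolimits_0(G)\le\sum_{i<m/10}\binom mi(2q)^{-9m/10}\le2^{m/2}(2q)^{-9m/10}\le(2q)^{-2m/5}.$$
The likelihood ratio $\prod_i(1+y_if^\star(\mathbf x_i))$ has second moment $(1+\alpha^2)^n\le(2q)^{m/5}$ under $\Pr_0$. The Cauchy–Schwarz inequality gives $\Pr(G)\le(2q)^{-m/10}$. ∎

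We now supply two features that express this target exactly, and show that the criterion overlooks them.

**Theorem 1** *There are universal constants $c_0,p_0>0$ with the following property. For all $n\ge1$, all $d\ge3$ and every convex criterion, there is a problem in $\mathcal P_d$ on which, with probability at least $p_0$, the criterion has a minimizer $\boldsymbol\lambda_n$ with*
$$\boxed{\Delta\big(\widehat y(\cdot\,;\boldsymbol\lambda_n)\big)\ge c_0\,\rho_{n,d}.}$$
*The same holds if the smoother (1) is replaced by any predictor computed from $\mathcal D_n$ and $M_{\boldsymbol\lambda_n}$.*

**Proof.** Write $\rho=\rho_{n,d}$. Set $m=\min\{d-2,\lfloor1/\rho\rfloor\}$ and $\alpha^2=\delta^2\rho$, and let $q$ be the largest power of two with $mq\le d-2$. Clearly $m\alpha^2\le\delta^2$. We first verify that
$$m\ln(2q)\ge n\rho/8.\tag{6}$$
If $m=d-2$, this follows from $m\ge d/3\ge n\rho/3$. Otherwise $m\ge1/(2\rho)$ and $2q>d\rho/3$, and it suffices to show that $n\rho^2\le4\ln(2q)$. This is immediate if $n\rho^2\le1$. If $n\rho^2>1$, then $d/\sqrt n<d\rho<6q$, and so $n\rho^2\le\ln(e+6q)\le4\ln(2q)$. Since $\delta\le1/7$, inequality (6) implies the hypothesis of Lemma 3.

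Generate the data from (5). As *base features*, take the $mq$ functions
$$\phi_{j,l}(j',z)=1\{j'=j\}\,h_l(z),$$
repeating some of them to obtain $d-2$ in all. They do not depend on $\boldsymbol\omega$. For each of the finitely many possible data sets, fix a minimizer $\widehat M$ over the models generated by the base features. Its predictor is determined by $\mathcal D_n$. By Lemma 3, it has $\Delta\ge\alpha^2/20$ with probability at least $1-2^{-1/10}>1/15$.

Apply Lemma 1 with $b_j=s_j\phi_{j,l_j}$ for $j\in[m]$. The kernel $\mathbf b^\top(\mathbf x)\mathbf b(\mathbf x')$ is generated by base features, so $\mathbf I\in\mathcal A$. We obtain a matrix $\mathbf W$, determined by $(\boldsymbol\omega,\mathcal D_n)$, with $\mathrm{tr}\,\mathbf W\le0$. Normalize it so that $\|\mathbf W\|_F=1$.

Draw $\mathbf u$ as in Lemma 2, independently of $(\boldsymbol\omega,\mathcal D_n)$, and let the last two features be
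$$\phi_\pm(\mathbf x)=(\mathbf u\pm\alpha\mathbf 1)^\top\mathbf b(\mathbf x).$$
The $b_j$ have disjoint supports, so $|\phi_\pm|\le\frac12+\alpha\le1$. Moreover, $f^\star=\frac12\phi_+-\frac12\phi_-$. Every realization of $(\boldsymbol\omega,\mathbf u)$ thus defines a problem in $\mathcal P_d$.

Condition on $(\boldsymbol\omega,\mathcal D_n)$. Since $\|\alpha\mathbf 1\|\le\delta$, Lemmas 1 and 2 show that, with probability at least $p$, $\widehat M$ is still a minimizer when all $d$ features are used. Hence a minimizer with $\Delta\ge\delta^2\rho/20$ exists with overall probability at least $p/15$. By averaging, the same bound holds for some fixed $(\boldsymbol\omega,\mathbf u)$. The form of the smoother was never used. ∎

### 4.3 Matching upper bound and a nonconvex improvement

Consider a variant of (2) in which the noise variance is fixed and the trace is replaced by the largest prior variance:
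$$V_\tau(M)=\begin{cases}\mathbf y^\top\mathbf C^{-1}\mathbf y+\tau^2\sup_{\mathbf x}\kappa(\mathbf x,\mathbf x),&\lambda_0=1,\\+\infty,&\text{otherwise.}\end{cases}\tag{7}$$
This criterion is convex. Let $V'_\tau$ be the nonconvex criterion obtained by also requiring $\kappa$ to have rank at most two. For $\kappa_{\boldsymbol\lambda}$, this means that the features with $\lambda_k>0$ span at most two dimensions. Both minima are attained, because the feasible parameter sets are closed and (7) is continuous on them and coercive in the weights of nonzero features.

**Theorem 2** *Let $n\ge1$, $d\ge3$ and $0<\varepsilon<1$. In each case below there is a value of $\tau$, depending only on $(n,d,\varepsilon)$, for which the stated bound holds on every problem in $\mathcal P_d$ with probability at least $1-\varepsilon$.*

1. *Every minimizer of the convex criterion $V_\tau$ has $\Delta\le K\rho_{n,d}/\varepsilon$. This does not require the condition $\|\boldsymbol\theta^\star\|_0\le2$.*
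2. *Every minimizer of the nonconvex criterion $V'_\tau$ has $\Delta\le K\ln d/(n\varepsilon)$.*

**Proof.** Write $f_{\boldsymbol\theta}=\boldsymbol\phi^\top\boldsymbol\theta$, $R_n(\boldsymbol\theta)=\|\mathbf y-\boldsymbol\Phi\boldsymbol\theta\|^2/n$ and $\Delta_n(\boldsymbol\theta)=R_n(\boldsymbol\theta)-R_n(\boldsymbol\theta^\star)$. For $\lambda_0>0$, we use the standard identity
$$\mathbf y^\top\mathbf C_{\boldsymbol\lambda}^{-1}\mathbf y=\min_{\boldsymbol\theta}\ \frac{nR_n(\boldsymbol\theta)}{\lambda_0}+\sum_k\frac{\theta_k^2}{\lambda_k},\tag{8}$$
where $0/0=0$ and $\theta^2/0=\infty$ for $\theta\neq0$. The minimizer $\widehat{\boldsymbol\theta}$ gives the smoother: $\widehat y=f_{\widehat{\boldsymbol\theta}}$. Define
$$N(\boldsymbol\theta)=\inf_{\boldsymbol\lambda\ge\mathbf 0}\ \frac12\Big(\sum_k\frac{\theta_k^2}{\lambda_k}+\sup_{\mathbf x}\kappa_{\boldsymbol\lambda}(\mathbf x,\mathbf x)\Big).$$
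This is a partial infimum of a jointly convex function, and is thus convex. For every probability measure $\mu$ on $\mathcal X$,
$$\sum_k|\theta_k|\,\|\phi_k\|_{L^2(\mu)}\le N(\boldsymbol\theta)\le\|\boldsymbol\theta\|_1.\tag{9}$$
The first inequality follows by replacing the supremum with a $\mu$-average and using the arithmetic–geometric mean inequality. The second follows by taking $\lambda_k=|\theta_k|$.

In case 1, let $\Theta=\{\boldsymbol\theta:N(\boldsymbol\theta)\le2\}$ and $\bar\rho=\rho_{n,d}$. In case 2, restrict $\Theta$ further to those $\boldsymbol\theta$ for which $f_{\boldsymbol\theta}$ lies in the span of $f^\star$ and some two features, and let $\bar\rho=\ln d/n$. The variable
$$Z=\sup_{\boldsymbol\theta\in\Theta}\{\Delta(f_{\boldsymbol\theta})-2\Delta_n(\boldsymbol\theta)\}$$
is nonnegative because $\boldsymbol\theta^\star\in\Theta$. The appendix shows that $\mathbb EZ\le K\bar\rho$. Put $z=K\bar\rho/\varepsilon$ and $\tau=nz$. Then $Z\le z$ with probability at least $1-\varepsilon$, and we work on this event.

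Compare the fitted parameters with $\lambda_k=|\theta_k^\star|/\tau$, which are feasible in both cases. By (8) and the definition of $N$,
$$nR_n(\widehat{\boldsymbol\theta})+2\tau N(\widehat{\boldsymbol\theta})\le V_\tau(M_{\boldsymbol\lambda_n})\le nR_n(\boldsymbol\theta^\star)+2\tau.$$
The convex function $J=\Delta_n+2zN$ is therefore at most $2z$ at both $\widehat{\boldsymbol\theta}$ and $\boldsymbol\theta^\star$, and hence on the segment between them.

If $N(\widehat{\boldsymbol\theta})>2$, this segment contains a point with $N=2$. That point belongs to $\Theta$ and has $J\ge-z/2+4z>2z$, a contradiction. Thus $\widehat{\boldsymbol\theta}\in\Theta$, and $\Delta\le2\Delta_n(\widehat{\boldsymbol\theta})+z\le5z$. ∎

For any fixed $\varepsilon<p_0$, Theorems 1 and 2 identify $\rho_{n,d}$ as the optimal order for convex criteria. The second part of Theorem 2 shows that the loss is due to convexity: it uses the same smoother and the same access to the features.

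### 4.4 Repeated fitting

Convex fits are often used as building blocks. Cross-validation over a grid solves one for each fold and grid point. The likelihood is commonly optimized by linearizing $\ln\det\mathbf C$ at the previous fit, which gives the convex criteria
$$V_t=\mathbf y^\top\mathbf C^{-1}\mathbf y+\mathrm{tr}\{\widehat{\mathbf C}_{t-1}^{-1}\mathbf C\},\qquad t=1,2,\dots$$
(Wipf & Nagarajan, 2008; Stoica & Babu, 2012).

A *$T$-fit procedure* minimizes $T$ convex criteria in turn. Each criterion may depend on the data, on the earlier fitted parameters, and on every feature that has received positive weight so far. The final predictor is any function of the same information.

**Theorem 3** *Let $d\ge4$, and suppose that $r=d/(nT\ln d)$ satisfies $1\le\ln r\le n$. For every $T$-fit procedure there is a problem in $\mathcal P_d$ on which, with probability at least $1-Kr^{-1/15}$, some sequence of exact minimizers leads to*
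$$\boxed{\Delta\ge\frac1{3200}\sqrt{\frac{\ln r}{n}}.}$$

In particular, suppose that $nT\le d^{1-\beta}$ for a fixed $\beta>0$ and that $\ln d\le n$. Then the error is at least of order $\sqrt{\ln d/n}$, with probability tending to one as $d\to\infty$. At any fixed confidence level, a single convex fit already attains this order.

**Proof.** Put $\ell=\ln r$, $m=\lceil\sqrt{n\ell}\,\rceil$ and $\alpha^2=\frac1{160}\sqrt{\ell/n}$. Then
$$\ell\le m\le2\sqrt{n\ell},\qquad n\alpha^2\le\tfrac15m\ln2,\qquad4\pi^2m\alpha^2\le\ell/2.\tag{10}$$
Generate the data from (5) with $q=1$. Functions on $\mathcal X$ are now vectors in $\mathbb R^m$, and $f^\star=\alpha\mathbf s$ for a uniform sign vector $\mathbf s$.

*The two informative features.* Let $w(t)=\sqrt2\cos(\pi t)$ for $|t|\le\frac12$, and $w(t)=0$ elsewhere. Draw $\mathbf u$, independently of $(\mathbf s,\mathcal D_n)$, with independent entries of density $w^2$. Set $\phi_\pm=\mathbf u\pm\alpha\mathbf s$. As before, $|\phi_\pm|\le1$ and $f^\star=\frac12\phi_+-\frac12\phi_-$.

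Let $\nu_\pm(t)=w^2(t\mp\alpha)$ and $\bar\nu=(\nu_++\nu_-)/2$. Since $\int w'^2=\pi^2$,
$$\int\frac{\nu_\pm^2}{\bar\nu}=1+\int\frac{(\nu_+-\nu_-)^2}{2(\nu_++\nu_-)}\le1+\int\big(\sqrt{\nu_+}-\sqrt{\nu_-}\big)^2\le1+4\pi^2\alpha^2.$$
Let $\nu$ be the product measure on $[-1,1]^m$ with marginal density $\bar\nu$. Given $(\mathbf s,\mathcal D_n)$, each of $\phi_\pm$ has a density with respect to $\nu$. By (10), the second moment of that density is at most $e^{4\pi^2m\alpha^2}\le r^{1/2}$. For any Borel set $U$ determined by $\mathcal D_n$, the Cauchy–Schwarz inequality gives
$$\Pr\{\phi_\pm\in U\mid\mathbf s,\mathcal D_n\}\le r^{1/4}\sqrt{\nu(U)}.\tag{11}$$

*The base features.* We use the $\epsilon$-net theorem (Haussler & Welzl, 1987; Blumer et al., 1989) in the following form. For any distribution on $\mathbb R^D$ and any $L\ge2$, with positive probability $L$ independent draws meet every open homogeneous half-space of measure greater than $KD\ln L/L$.

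Apply this to $\mathbf a\mathbf a^\top$ with $\mathbf a\sim\nu$, taking $D=m^2$ and $L=d-2$. It yields fixed vectors $\mathbf a_1,\dots,\mathbf a_{d-2}\in[-1,1]^m$ such that, for every symmetric $\mathbf W\ne\mathbf 0$,
$$\max_k\mathbf a_k^\top\mathbf W\mathbf a_k\le0\quad\Longrightarrow\quad\nu\{\mathbf a:\mathbf a^\top\mathbf W\mathbf a\ge0\}\le\frac{Km^2\ln d}{d}.\tag{12}$$
Here we used that the zero set of a nonzero quadratic form has $\nu$-measure zero. Take these vectors as the base features. The principle behind (12), that a solution satisfying a random sample of constraints violates few others, also underlies the linear programming algorithm of Clarkson (1995).

*The run.* Run the procedure on the base features alone, with a fixed choice of minimizers. Its predictor is determined by $\mathcal D_n$. By Lemma 3 and (10), it has $\Delta\ge\alpha^2/20$ except with probability at most $2^{-m/10}\le r^{-1/15}$.

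At step $t$, apply Lemma 1 with $\mathbf b$ the vector of cell indicators. This gives a matrix $\mathbf W_t$ determined by $\mathcal D_n$. It satisfies the premise of (12), since $\mathbf a_k\mathbf a_k^\top\in\mathcal A$. Therefore
$$U=\bigcup_{t\le T}\{\mathbf a:\mathbf a^\top\mathbf W_t\mathbf a\ge0\}\qquad\text{has}\qquad\nu(U)\le\frac{KTm^2\ln d}{d}\le\frac{4K\ell}{r}.$$
By (11), both $\phi_+$ and $\phi_-$ lie outside $U$ except with probability at most $K\sqrt\ell\,r^{-1/4}\le Kr^{-1/15}$.

On that event, Lemma 1 and induction on $t$ show that the same run is valid for all $d$ features, with zero weight on $\phi_\pm$ throughout. Its error is at least $\alpha^2/20$ outside the two exceptional events. Averaging over $(\mathbf s,\mathbf u)$ gives a fixed problem with the claimed property. ∎

### 4.5 Two features and local minima

Criterion (7) treats the noise variance and the kernel separately. SPICE, the likelihood and leave-one-out cross-validation do not: each is a function $V(\mathbf C,\mathbf y)$ of the covariance matrix and the outcomes alone. We call these *matrix criteria*. For convex matrix criteria, even the rate $d/n$ is out of reach.

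Let $\mathbf x=(u,v)$, where $u$ is uniform on $\{-\frac12,0,\frac12\}$ and $v$ is an independent fair sign. For $0<\gamma\le\frac12$, consider the problem in $\mathcal P_2$ given by
$$y\in\{\pm1\},\qquad\mathbb E[y\mid\mathbf x]=\alpha v,\qquad\phi_{1,2}(\mathbf x)=u\pm\alpha v,\qquad\alpha=\gamma n^{-1/4}.\tag{13}$$
A *noise-only* model, meaning one with $\lambda_1=\lambda_2=0$, predicts zero and has $\Delta=\gamma^2/\sqrt n$.

**Theorem 4** *Let $\gamma\le\delta/3$, with $\delta$ and $p$ as in Lemma 2. In problem (13), the following statements hold.*

1. *Every convex matrix criterion has, with probability at least $p$, a noise-only global minimizer.*
2. *Let $V$ be any matrix criterion. Suppose that for each $\mathbf y$, the function $t\mapsto V(t\mathbf I,\mathbf y)$ has a local minimizer $\widehat t>0$, and that $V(\cdot,\mathbf y)$ is continuously differentiable near $\widehat t\,\mathbf I$ with nonzero gradient there. Then, with probability at least $p$, $V$ has a noise-only local minimizer.*

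**Proof.** In case 1, let $\widehat t$ minimize $V(t\mathbf I,\mathbf y)$ over $t\ge0$. Repeat the proof of Lemma 1 with
$$\mathcal A=\{t\mathbf I:t\ge0\},\qquad\mathcal B=\{\mathbf A\succeq\mathbf 0:V(t\mathbf I+\mathbf A,\mathbf y)<V(\widehat t\,\mathbf I,\mathbf y)\text{ for some }t\ge0\}$$
to obtain $\mathbf W$. In case 2, take $\mathbf W=-\nabla V(\widehat t\,\mathbf I,\mathbf y)$, which has trace zero by the optimality of $\widehat t$. In both cases, $\mathbf W$ is nonzero, depends only on $\mathbf y$, and has $\mathrm{tr}\,\mathbf W\le0$. Normalize it so that $\|\mathbf W\|_F=1$.

The columns of $\boldsymbol\Phi$ are $\mathbf u\pm\alpha\mathbf v$. Suppose that
$$(\mathbf u\pm\alpha\mathbf v)^\top\mathbf W(\mathbf u\pm\alpha\mathbf v)<0\quad\text{for both signs.}\tag{14}$$
In case 1, $(\widehat t,0,0)$ is then a global minimizer, as in Lemma 1. In case 2, the derivatives with respect to $\lambda_1$ and $\lambda_2$ are positive near $(\widehat t,0,0)$. Hence $V(\mathbf C_{\boldsymbol\lambda},\mathbf y)\ge V(\lambda_0\mathbf I,\mathbf y)\ge V(\widehat t\,\mathbf I,\mathbf y)$ for all nearby $\boldsymbol\lambda\ge\mathbf 0$.

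It remains to check (4) for $\mathbf g=\alpha\mathbf v$, conditionally on $\mathbf y$. The vector $\mathbf u$ is independent of $(\mathbf v,\mathbf y)$, and the $v_i$ are conditionally independent signs with means $\alpha y_i$. Thus
$$\mathbb E[\mathbf g\mathbf g^\top\mid\mathbf y]\preceq(\alpha^2+n\alpha^4)\mathbf I\preceq2\gamma^2\mathbf I.$$
Let $\mathbf W^\circ$ be the off-diagonal part of $\mathbf W$. Since $v_i^2=1$ and $\mathrm{tr}\,\mathbf W\le0$, we have $\mathbf v^\top\mathbf W\mathbf v\le\mathbf v^\top\mathbf W^\circ\mathbf v$. Write $\mathbf v=\alpha\mathbf y+\widetilde{\mathbf v}$, and bound each of the three resulting terms by its root mean square. This gives
$$\mathbb E[(\mathbf g^\top\mathbf W\mathbf g)_+\mid\mathbf y]\le\alpha^2\big(n\alpha^2+2\alpha\sqrt n+\sqrt2\big)\le5\gamma^2\le\delta^2.$$
By Lemma 2, (14) has probability at least $p$. ∎

## 5 Worked example

The constants above must accommodate arbitrary criteria and are small. For the usual criteria, the effect can be calculated and is substantial.

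### 5.1 Setup

Take problem (13) with $\gamma^2=1/10$ and $n\ge2$. We compare SPICE with
$$V_{\rm ML}=\mathbf y^\top\mathbf C^{-1}\mathbf y+\ln\det\mathbf C,\qquad V_{\rm CV}=\sum_i\left(\frac{[\mathbf C^{-1}\mathbf y]_i}{[\mathbf C^{-1}]_{ii}}\right)^2,$$
both considered for $\lambda_0>0$. Since $\|\mathbf y\|^2=n$, an optimal noise-only covariance is $\sqrt n\,\mathbf I$ for SPICE and $\mathbf I$ for the other two. Direct differentiation shows that, at these points, all three gradients are positive multiples of $\mathbf I-\mathbf y\mathbf y^\top$.

### 5.2 A shared minimum

For all three criteria, the derivatives with respect to $\lambda_1$ and $\lambda_2$ are thus positive on the same event,
$$G_n=\big\{|(\mathbf u\pm\alpha\mathbf v)^\top\mathbf y|<\|\mathbf u\pm\alpha\mathbf v\|\text{ for both signs}\big\}.$$
Divide each inequality by $\sqrt{n/6}$. Then $\mathbf u^\top\mathbf y$ converges in law to a standard normal variable $\xi$. In probability, $\alpha\mathbf v^\top\mathbf y$ converges to $\sqrt6\gamma^2$ and both norms converge to one. Therefore
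$$\Pr(G_n)\to\Pr\{|\xi|<1-\sqrt6/10\}\approx0.55.$$
On $G_n$, convexity implies that every SPICE minimizer is noise-only, with $\Delta=0.1/\sqrt n$. On the same event, the likelihood and cross-validation criteria have local minimizers with this error.

### 5.3 The global likelihood fit

**Theorem 5** *In this example, with probability tending to one, $V_{\rm ML}$ has a global minimizer and every global minimizer has $\Delta\le K\ln n/n$.*

**Proof.** Let $\mathbf z=(\sqrt6u,v)^\top$, so that $\mathbb E[\mathbf z\mathbf z^\top]=\mathbf I$. For any $\boldsymbol\theta$, we can write $f_{\boldsymbol\theta}-f^\star=\mathbf a^\top\mathbf z$, and then $\Delta=\|\mathbf a\|^2$. By Chebyshev's inequality, with probability tending to one,
$$\frac1n\sum_i\mathbf z_i\mathbf z_i^\top\succeq\frac12\mathbf I,\qquad\Big\|\frac1n\sum_i(y_i-\alpha v_i)\mathbf z_i\Big\|^2\le\frac{\ln n}n.$$
On this event, every $\boldsymbol\theta$ satisfies
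$$\Delta_n(\boldsymbol\theta)\ge\tfrac12\|\mathbf a\|^2-2\|\mathbf a\|\sqrt{\ln n/n}\ge\tfrac14\Delta(f_{\boldsymbol\theta})-4\ln n/n.\tag{15}$$
Let $R^\star=R_n(\boldsymbol\theta^\star)\in[\frac14,\frac94]$, where $\boldsymbol\theta^\star=(\frac12,-\frac12)^\top$. For large $n$, (15) shows that $\min R_n>0$. By (8), $V_{\rm ML}$ then diverges as $\lambda_0\to0$ or $\|\boldsymbol\lambda\|\to\infty$, so a global minimizer exists.

At any global minimizer, (8) gives
$$V_{\rm ML}\ge nR_n(\widehat{\boldsymbol\theta})/\lambda_0+n\ln\lambda_0\ge n+n\ln R_n(\widehat{\boldsymbol\theta}).$$
At $\boldsymbol\lambda=R^\star(1,1,1)$, identity (8) and the bound $\det(\mathbf I+\boldsymbol\Phi^\top\boldsymbol\Phi)\le(1+n)^2$ give
$$V_{\rm ML}\le n+2+n\ln R^\star+2\ln(1+n).$$
Comparing the two yields $\Delta_n(\widehat{\boldsymbol\theta})\le K\ln n/n$, and (15) completes the proof. ∎

For large $n$, on about 55% of data sets, the likelihood thus has both a spurious local minimum and a far better global one. The convex criterion returns the predictor of the spurious minimum.

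## 6 Conclusion

We asked whether a better convex criterion could improve on the root-$n$ rate of covariance fitting when only two features matter. The optimal worst-case rate over all convex criteria is $\rho_{n,d}$, the same as without sparsity. For criteria that see only the covariance matrix and the outcomes, the root-$n$ obstruction is present with two features. A nonconvex criterion removes it, but $T$ convex fits do not when $d$ is polynomially larger than $nT$.

These are worst-case statements. The hard problems depend on $n$, and faster rates on a fixed problem are not excluded. The results also do not cover criteria that use the individual features or weights other than through the covariance model, such as the elastic net. The optimal rate for several convex fits remains open when $d$ is at most of the order $nT\ln d$.

## References

Bellec, P. C. (2019). Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. *Bernoulli*, 25.

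Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36.

Buhai, R.-D., Ding, J., & Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. *COLT*.

Celentano, M., & Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*, 50.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42.

Dalalyan, A. S., Hebiri, M., & Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli*, 23.

Foygel, R., & Srebro, N. (2011). Fast-rate and optimistic-rate error bounds for $\ell_1$-regularized regression. arXiv:1108.0373.

Haussler, D., & Welzl, E. (1987). $\epsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2.

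Kelner, J., Koehler, F., Meka, R., & Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

Kelner, J., Koehler, F., Meka, R., & Rohatgi, D. (2024). Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Lanckriet, G. R. G., Cristianini, N., Bartlett, P., El Ghaoui, L., & Jordan, M. I. (2004). Learning the kernel matrix with semidefinite programming. *Journal of Machine Learning Research*, 5.

Lecué, G. (2013). Empirical risk minimization is optimal for the convex aggregation problem. *Bernoulli*, 19.

Liang, T., Rakhlin, A., & Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.

Meir, R., & Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4.

Osama, M., Zachariah, D., Stoica, P., & Schön, T. B. (2023). Online learning for prediction via covariance fitting: Computation, performance and robustness. *Transactions on Machine Learning Research*.

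Ottersten, B., Stoica, P., & Roy, R. (1998). Covariance matching estimation techniques for array signal processing applications. *Digital Signal Processing*, 8.

Stoica, P., & Babu, P. (2012). SPICE and LIKES: Two hyperparameter-free methods for sparse-parameter estimation. *Signal Processing*, 92.

Tsybakov, A. B. (2003). Optimal rates of aggregation. *COLT*.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications*, 5.

Wipf, D., & Nagarajan, S. (2008). A new view of automatic relevance determination. *Advances in Neural Information Processing Systems*, 20.

Zhang, Y., Wainwright, M. J., & Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

Zhang, Y., Wainwright, M. J., & Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*, 11.

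## A Appendix: The uniform deviation bound

We prove the bound $\mathbb EZ\le K\bar\rho$ used in Theorem 2. The argument combines offset symmetrization (Liang et al., 2015) with Maurey's sampling argument, as used by Lecué (2013) and Bellec (2019).

Write $h=f_{\boldsymbol\theta}-f^\star$ and $e=y-f^\star(\mathbf x)$, and let $P$ and $P_n$ denote the population and sample means. Applying (9) to point masses gives $|h|\le3$ on $\Theta$. Also, $|e|\le2$ and $\mathbb E[e\mid\mathbf x]=0$. We have
$$\Delta-2\Delta_n=\big[Ph^2-\tfrac32P_nh^2\big]+P_n\big[4eh-\tfrac12h^2\big].$$
Introduce an independent sample with mean $P'_n$, and independent fair signs $\sigma_i$. Then
$$\begin{aligned}\mathbb E\sup_\Theta\big[Ph^2-\tfrac32P_nh^2\big]&\le\mathbb E\sup_\Theta\big[\tfrac54(P'_n-P_n)h^2-\tfrac14(P'_n+P_n)h^2\big]\\&\le\mathbb E\sup_\Theta P_n\big[\tfrac52\sigma h^2-\tfrac12h^2\big]\\&\le\mathbb E\sup_\Theta P_n\big[15\sigma h-\tfrac12h^2\big].\end{aligned}$$
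The last step uses that $t^2$ is $6$-Lipschitz on $[-3,3]$, together with the contraction inequality of Meir & Zhang (2003): for an $L$-Lipschitz function $\varphi$ and any function $F$,
$$\mathbb E\sup_{\mathbf h}\Big\{F(\mathbf h)+\sum_i\sigma_i\varphi(h_i)\Big\}\le\mathbb E\sup_{\mathbf h}\Big\{F(\mathbf h)+L\sum_i\sigma_ih_i\Big\}.$$

Condition on the covariates, and let $\mathbf h=(h(\mathbf x_i))_{i\le n}$. It now suffices to show that
$$\Gamma\triangleq\mathbb E\sup_\Theta\big\{\boldsymbol\zeta^\top\mathbf h-\tfrac12\|\mathbf h\|^2\big\}\le Kn\bar\rho$$
whenever the $\zeta_i$ are independent, centered and bounded by $15$. By Hoeffding's lemma,
$$\mathbb E\exp(\boldsymbol\zeta^\top\mathbf a)\le\exp(225\|\mathbf a\|^2/2)\quad\text{for all }\mathbf a.\tag{16}$$
Over a subspace, the supremum in $\Gamma$ is half the squared norm of the projection of $\boldsymbol\zeta$.

*Case 1.* The vectors $\mathbf h$ lie in a subspace of dimension at most $\min(n,d)$, so $\Gamma\le K\min(n,d)$. Put $\ell=\ln(e+d/\sqrt n)$, where $e$ is now Euler's number. It remains to prove that $\Gamma\le K\sqrt{n\ell}$, and we may assume $\ell\le n$.

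Apply (9) to the empirical measure. Each $\mathbf h$ is then a convex combination of $2d$ fixed vectors of norm at most $3\sqrt n$, namely the signed and rescaled columns of $\boldsymbol\Phi$. An average $\mathbf H$ of $s$ independent draws from this combination has mean $\mathbf h$ and satisfies $\mathbb E\|\mathbf H\|^2\le\|\mathbf h\|^2+9n/s$. The supremum is therefore at most $9n/(2s)$ plus the maximum over all such averages, of which there are at most
$$\binom{2d+s-1}{s}\le\big(e(1+2d/s)\big)^s.$$
For each fixed average, (16) gives $\mathbb E\exp\{(\boldsymbol\zeta^\top\mathbf H-\frac12\|\mathbf H\|^2)/225\}\le1$. Hence
$$\Gamma\le\frac{9n}{2s}+225\,s\ln\big(e(1+2d/s)\big).$$
Take $s=\lceil\sqrt{n/\ell}\,\rceil\le2\sqrt{n/\ell}$. The logarithm is at most $1+\ln(2\sqrt\ell)+\ell\le3\ell$, so $\Gamma\le K\sqrt{n\ell}$.

*Case 2.* The vectors $\mathbf h$ lie in a union of at most $d^2$ subspaces, each of dimension at most three. Choose an orthonormal basis in each. Then $\Gamma\le\frac32\mathbb E\max_{\mathbf a}(\boldsymbol\zeta^\top\mathbf a)^2$, where the maximum runs over at most $3d^2$ unit vectors. By (16) and a union bound, this is at most $K\ln d$. ∎
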